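\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\DT}{D_{\mathrm{T}}}
\newcommand{\po}{\pi^{\mathrm{o}}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{A Short Proof of the Distortion Scaling Law\\ for Sensors with Finite Battery and Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Castiglione and Matz on an energy-harvesting sensor with memory size $A$ and battery size $B$. Their threshold policy, with sufficiently large drift constants, comes within $O(A^{-2}\ln^2 A+B^{-2}\ln^2 B)$ of the optimal distortion of a static allocation problem. We assume a finite-state Markov environment, a static solution that meets the prescribed buffer drifts and depends regularly on them, bounded buffer steps, and positive long-run variances. No relation between $A$ and $B$ is needed. The proof evaluates one telescoping identity at two explicit test functions. The same tools give the lower bound $\Omega(A^{-2}+B^{-2})$ when the static problem is convex, its value has a nonsingular Hessian, and a lost packet counts as a description of rate zero. An example shows that positive one-slot variances cannot replace positive long-run variances.
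\end{abstract}

\section{Introduction}

A sensor that lives on harvested energy must divide this energy between compression and transmission. A battery and a data memory let it average out the fluctuations of the source, the channel, and the harvest. Both are finite, which raises the question of how quickly the resulting loss in distortion decays with their sizes.

The model we consider was introduced in \cite{CSEZ}. For this model, Castiglione and Matz \cite{CM} proposed a policy that pushes each buffer gently towards its midpoint. Their main theorem bounds its optimality gap by $O(A^{-2}\ln^2A)+O(B^{-2}\ln^2B)$, where $A$ and $B$ are the sizes of the memory and the battery. The policy and its analysis extend the work of Tse \cite{Tse} on a single buffer. The proof uses Wald's identity, a perturbation analysis of the root of a cumulant-generating function, and a system of renewal equations for hitting times.

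In this paper, we prove the theorem for the same policy without these tools. We assume a finite-state Markov environment, a regular static optimum, bounded steps, and nonzero variances. The argument in \cite{CM} relies on these conditions as well, except that it is written with one-slot variances. We use long-run variances, and we show by an example that the theorem can fail otherwise. Our proof tracks two numbers: the fraction of time $p$ spent near the ends of the buffers, and the average change $s$ of the drift per slot. If $\epsilon$ is the size of the drifts, two test functions give
\begin{equation}\label{eq:two}
s=O(\epsilon^2+\epsilon p),\qquad p=O(\epsilon^2+s).
\end{equation}
Hence both numbers are $O(\epsilon^2)$, and the theorem follows from Taylor's formula. The inequalities \eqref{eq:two} include the influence of each buffer on the other, so we never have to treat a buffer as a random walk of its own.

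The tools themselves are known. Setting the average increment of a test function to zero is the drift method \cite{ES}. Exponential test functions go back to Hajek \cite{Hajek}, and Neely \cite{Neely} combined them with partitioned buffers for a different policy in a memoryless environment. Correcting a queue length by a solution of Poisson's equation is done in \cite{Falin,GHH}; see \cite{HG} for a use with exponential test functions. The version with a varying parameter is standard in stochastic approximation \cite{BMP}. The final cancellation of the first-order term is taken from \cite{Tse,CM}. Our contribution is the reduction to \eqref{eq:two} and the short derivation of these two inequalities.

Among related results, Srivastava and Koksal \cite{SK} obtain the same rate for exogenous data by large deviations and diffusion limits. Their two-buffer result takes the battery to be much larger than the memory. Qu and Varma \cite{QV} show, for a single birth--death queue with strongly concave reward, that two-level policies must lose a logarithmic factor which finer policies avoid.

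\section{System Model}

We use the model of \cite{CM}. In slot $k$, the source state, the channel state, and the harvested energy form the environment $\omega_k=(Q_k,H_k,E_{\mathrm h,k})$. This is a stationary irreducible Markov chain on a finite set, with transition matrix $P$. The stationary probabilities of the source and channel states are written $\Pr(q)$ and $\Pr(h)$.

{\it Energy buffer.} The sensor spends $E_{\mathrm s,k}\ge0$ on compression and $E_{\mathrm t,k}\ge0$ on transmission. The sum may not exceed the battery level $E_k$, which obeys
\[
E_{k+1}=\min\{B,\;E_k-E_{\mathrm s,k}-E_{\mathrm t,k}+E_{\mathrm h,k}\}.
\]

{\it Source encoder.} In source state $q$, a description with distortion $D_k\in[0,D_{\max}]$ takes $f^{(q)}(D_k,E_{\mathrm s,k})\ge0$ bits. The function $f^{(q)}$ is non-increasing in both arguments.

{\it Transmitter.} In channel state $h$, up to $g^{(h)}(E_{\mathrm t,k})$ bits are delivered. The function $g^{(h)}$ is continuous, concave, and non-decreasing, and it vanishes at zero.

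{\it Data buffer.} With $[x]^+=\max\{x,0\}$, the memory content obeys
\[
X_{k+1}=\min\{A,\;[X_k-g^{(H_k)}(E_{\mathrm t,k})]^++f^{(Q_k)}(D_k,E_{\mathrm s,k})\}.
\]
The initial levels $X_1\in[0,A]$ and $E_1\in[0,B]$ are arbitrary constants.

\section{Problem Statement and Main Results}

\subsection{Problem Statement}

A policy $\pi$ selects $(D_k,E_{\mathrm s,k},E_{\mathrm t,k})$ as a function of the history $\mathcal F_k=\sigma(\omega_1,\dots,\omega_k)$. The packet of slot $k$ is lost if the battery is drained ($E_{\mathrm s,k}+E_{\mathrm t,k}=E_k$) or the memory fills ($X_{k+1}=A$).\footnote{In \cite{CM} the loss is charged to the slot with $X_k=A$. Proposition~\ref{p3} and its proof hold unchanged under that convention.} The accrued distortion $\hat D_k$ equals $D_{\max}$ for a lost packet and $D_k$ otherwise. The cost of the policy is
\[
\bar D^\pi=\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\E[\hat D_k].
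\]

For a bounded random sequence $F_k$ we write $\av{F_k}=\lim\frac1n\sum_{k\le n}\E[F_k]$. For fixed $A$, $B$, and $\pi$, the limit is taken along one subsequence, chosen so that $\av{\hat D_k}=\bar D^\pi$ and the finitely many averages used below all converge. This average is linear and monotone, and telescoping gives
\begin{equation}\label{eq:shift}
\av{F_{k+1}}=\av{F_k}.
\end{equation}
No ergodic property of the buffers will be needed.

\subsection{Lower bound on the achievable distortion}

The benchmark is the following static problem from \cite{CM}.

\begin{defn}
For a pair of drifts $\delta=(\delta^\rd,\delta^\re)$, the problem $\mathrm{CP}(\delta)$ is to minimize $\sum_q\Pr(q)D^{(q)}$ over $D^{(q)}\in[0,D_{\max}]$, $E_{\mathrm s}^{(q)}\ge0$, $E_{\mathrm t}^{(h)}\ge0$, and $\alpha\in[0,1]$, subject to
\begin{gather}
\sum_q\Pr(q)f^{(q)}(D^{(q)},E_{\mathrm s}^{(q)})-\sum_h\Pr(h)g^{(h)}(E_{\mathrm t}^{(h)})\le\delta^\rd,\nonumber\\
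\sum_q\Pr(q)E_{\mathrm s}^{(q)}\le(1-\alpha)(\E[E_{\mathrm h,k}]+\delta^\re),\qquad
\sum_h\Pr(h)E_{\mathrm t}^{(h)}\le\alpha(\E[E_{\mathrm h,k}]+\delta^\re).\label{eq:energy}
\end{gather}
Its value is $\DT(\delta)$, and $\bar D^*=\DT(0)$.
\end{defn}

We admit the endpoints of the range of $\alpha$ in order to cover encoders that need no energy. A subscript $\delta$ marks the chosen solution of $\mathrm{CP}(\delta)$. In state $\omega=(q,h,E_{\mathrm h})$ this solution has distortion $D_\delta(\omega)=D_\delta^{(q)}$ and \emph{nominal increments} $w_\delta=(w^\rd_\delta,w^\re_\delta)$, where
\[
w^\rd_\delta(\omega)=f^{(q)}(D_\delta^{(q)},E_{\mathrm s,\delta}^{(q)})-g^{(h)}(E_{\mathrm t,\delta}^{(h)}),\qquad
w^\re_\delta(\omega)=E_{\mathrm s,\delta}^{(q)}+E_{\mathrm t,\delta}^{(h)}-E_{\mathrm h}.
\]
We use the following conditions.
\begin{itemize}
\item[(R)] \emph{Regularity.} For $\delta$ near $0$, the solution exists and $\E[w_\delta(\omega_k)]=\delta$. Moreover, $D_\delta$ and $w_\delta$ are Lipschitz in $\delta$, and $\DT$ is twice continuously differentiable.
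\item[(V)] \emph{Variance.} For $i\in\{\rd,\re\}$, the long-run variance $\sigma_i^2=\lim_n\frac1n\operatorname{var}\big(\sum_{k\le n}w_0^i(\omega_k)\big)$ is positive.
\item[(C)] \emph{Convexity.} Each $f^{(q)}$ is jointly convex, and $f^{(q)}(D_{\max},\cdot)=0$.
\end{itemize}
Condition (C) is used only for the two lower bounds. It makes $\mathrm{CP}(\delta)$ a convex problem and identifies a lost packet with a description of rate zero.

\begin{prop}\label{p1}
Under (R) and (C), every policy satisfies $\bar D^\pi\ge\bar D^*$.
\end{prop}

\begin{prop}\label{p2}
Assume (R), (V), and (C), and let the Hessian of $\DT$ at $0$ be nonsingular. Then there is $c>0$ such that, for all sufficiently large $A$ and $B$, every policy satisfies
\[
\bar D^\pi-\bar D^*\ge c\,(A^{-2}+B^{-2}).
\]
\end{prop}

The corresponding statements in \cite{CM} are deduced from results of \cite{CSEZ} and \cite{Tse}. We prove them directly. All proofs are in the Appendix.

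\subsection{Distortion achievable with finite buffer size}

\begin{defn}[the policy of \cite{CM}]
Let $\epsilon_\rd=\beta_1A^{-1}\ln A$ and $\epsilon_\re=\beta_2B^{-1}\ln B$. Put $\delta_k^\rd=-\epsilon_\rd$ if $X_k\ge A/2$ and $\delta_k^\rd=\epsilon_\rd$ otherwise. Put $\delta_k^\re=-\epsilon_\re$ if $E_k<B/2$ and $\delta_k^\re=\epsilon_\re$ otherwise. With $\delta_k=(\delta_k^\rd,\delta_k^\re)$, the policy $\po$ selects
\[
D_k=D_{\delta_k}^{(Q_k)},\qquad
E_{\mathrm s,k}=\min\{(1-\alpha_{\delta_k})E_k,\,E_{\mathrm s,\delta_k}^{(Q_k)}\},\qquad
E_{\mathrm t,k}=\min\{\alpha_{\delta_k}E_k,\,E_{\mathrm t,\delta_k}^{(H_k)}\}.
\]
\end{defn}

One more condition concerns this policy.
\begin{itemize}
\item[(S)] \emph{Bounded steps.} Under $\po$, the steps $|X_{k+1}-X_k|$ have a bound that is the same for all $A$, $B$, and all small drifts.
\end{itemize}
The main theorem is \cite[Proposition 3]{CM} with its hypotheses written out.

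\begin{prop}\label{p3}
Assume (R), (V), and (S). There are constants $\beta_0$ and $C$, depending only on the model, with the following property. For any fixed $\beta_1,\beta_2\ge\beta_0$,
\[
|\bar D^{\po}-\bar D^*|\le C\left(\beta_1^2\,\frac{\ln^2A}{A^2}+\beta_2^2\,\frac{\ln^2B}{B^2}\right)
\]
whenever $\min\{A,B\}$ is sufficiently large.
\end{prop}

Each hypothesis has a counterpart in \cite{CM}. Condition (R) is used there when the mean increments are identified with the drifts, when the policy is differentiated in the drifts, and when $\DT$ is expanded. Condition (S) is the bound on the buffer variation that is assumed there throughout. Finally, Lemma 3 of \cite{CM} divides by the one-slot variances of $w_0^\rd$ and $w_0^\re$. Their positivity is equivalent to (V) whenever every state can be followed by itself (see the Appendix). This covers memoryless environments, as well as independent chains of the kind simulated in \cite{CM}. For general chains the long-run variance is the relevant quantity, as in \cite{SK}.

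\section{An Example}

The following example is not used in the proofs. It shows that Proposition~\ref{p3} becomes false if (V) is replaced by positivity of the one-slot variances.

Take one source state, $f(D)=\ln(1/D)$, $D_{\max}=1$, a constant harvest of $2$, and $g^{(h)}(x)=\sqrt{hx}$ for $h\in\{1,2,3\}$. Channel state $3$ is always followed by $1$. States $1$ and $2$ are followed by $2$ or $3$ with equal probability. This chain is irreducible and aperiodic, with uniform stationary distribution. The Cauchy--Schwarz inequality gives
\[
\alpha_\delta=1,\qquad E_{\mathrm t,\delta}^{(h)}=h(1+\delta^\re/2),\qquad
D_\delta=\DT(\delta)=\exp\big(-\delta^\rd-2\sqrt{1+\delta^\re/2}\big).
\]
Thus (R), (S), and (C) hold, and $w_0^\re=-w_0^\rd=h-2$ has one-slot variance $2/3$.

Let $B$ be large, start from $E_1=B/2$, and put $Y_k=B/2-E_k-\I\{H_k=1\}$, where $\I$ denotes an indicator. Away from the ends of the battery,
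\[
Y_{k+1}=Y_k+H_k\delta_k^\re/2 .
\]
Apart from a possible initial $1$, the channel sequence consists of blocks $(2)$ and $(3,1)$. Each block moves $Y_k$ by an amount between $\epsilon_\re$ and $2\epsilon_\re$, downwards if it starts with $Y_k>0$ and upwards otherwise. Hence the battery stays near its midpoint, and after finitely many slots $|Y_k|\le4\epsilon_\re$. From then on, $H_k=1$ implies $\delta_k^\re=-\epsilon_\re$.

Let $x_h=\av{\delta_k^\re\,\I\{H_k=h\}}$, so that $x_1=-\epsilon_\re/3$. The drift $\delta_k^\re$ is determined by $\mathcal F_{k-1}$, given which states $2$ and $3$ are equally likely. Hence $x_2=x_3$. By \eqref{eq:shift} applied to $Y_k$, we have $x_1+2x_2+3x_3=0$. It follows that $\av{\delta_k^\re}=-\epsilon_\re/5$. Convexity gives $\hat D_k\ge\DT(\delta_k)\ge e^{-2}(1-\delta_k^\rd-\delta_k^\re/2)$, and so
\[
\bar D^{\po}-\bar D^*\ge e^{-2}(\epsilon_\re/10-\epsilon_\rd).
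\]
For $A=B^2$ this is $\Omega(B^{-1}\ln B)$, whatever the positive constants $\beta_1$ and $\beta_2$.

\section{Concluding Remarks}

Under (R), (V), and (S), the scaling law of \cite{CM} follows from the two inequalities \eqref{eq:two}. The original argument passes through separate estimates $o(A^{-2})$ and $o(B^{-2})$ for the probabilities of a full memory and an empty battery. We neither use nor claim those estimates. A joint bound of order $\epsilon_\rd^2+\epsilon_\re^2$ is enough for the theorem, and it leaves room for the smaller buffer to disturb the larger one. This is why the proof needs no restriction on the ratio $A/B$.

\section*{Appendix}

We first fix notation common to the proofs. Let $(L_\rd,L_\re)=(A,B)$, and define the centered levels
\[
Z_k^\rd=X_k-A/2,\qquad Z_k^\re=B/2-E_k .
\]
Then $|Z_k^i|\le L_i/2$, and $Z^i_{k+1}$ is $\mathcal F_k$-measurable. Once a buffer $i$ is fixed, we write $Z_k$ and $L$. The letters $c$ and $C$ denote positive constants that may change from line to line but do not depend on $A,B,\beta_1,\beta_2$. We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ if also $y\lesssim x$.

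Since $P$ is finite and irreducible, $Pu=u$ only for constant $u$. Hence $u\mapsto u-Pu$ is invertible on the functions of stationary mean zero. Let $v_\delta$ be one of $w^\rd_\delta$, $w^\re_\delta$, $D_\delta$. Its stationary mean $\bar v_\delta$ is $\delta^\rd$, $\delta^\re$, or $\DT(\delta)$, respectively. By (R), Poisson's equation $u_\delta-Pu_\delta=v_\delta-\bar v_\delta$ has a solution that is bounded and Lipschitz in $\delta$ near $0$. For any small $\mathcal F_k$-measurable $\delta_k$, the equation can be rewritten as
\begin{equation}\label{eq:poisson}
v_{\delta_k}(\omega_k)+U_{k+1}-U_k=\bar v_{\delta_k}+M_k+J_k,
\end{equation}
where
\[
U_k=u_{\delta_k}(\omega_k),\quad
M_k=u_{\delta_k}(\omega_{k+1})-(Pu_{\delta_k})(\omega_k),\quad
J_k=(u_{\delta_{k+1}}-u_{\delta_k})(\omega_{k+1}).
\]
These terms are bounded, $\E[M_k|\mathcal F_k]=0$, and $|J_k|\lesssim|\delta_{k+1}-\delta_k|$.

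Write $M_k^0$ for $M_k$ in the case $v=w^i$ and $\delta_k\equiv0$. By \eqref{eq:poisson}, the partial sums of $w_0^i(\omega_k)$ and of $M_k^0$ differ by a bounded amount. Martingale differences are orthogonal, so
\begin{equation}\label{eq:var}
\sigma_i^2=\E[(M_k^0)^2].
\end{equation}
In particular, $\sigma_i^2=0$ forces $w_0^i(\omega_k)=U_k-U_{k+1}$. If every state can be followed by itself, this gives $w_0^i\equiv0$, which proves the equivalence stated after Proposition~\ref{p3}.

\subsection*{Proof of Proposition 1}

After eliminating $\alpha$, the constraints of $\mathrm{CP}(\delta)$ say that the mean nominal increments are at most $\delta$. By (C), $\DT$ is convex. It is also non-increasing, so $\lambda_\delta=-\nabla\DT(\delta)\ge0$ for small $\delta$. Any static allocation with mean distortion $\bar D$ and mean increments $\bar w$ satisfies
\[
\bar D\ge\DT(\bar w)\ge\DT(\delta)-\lambda_\delta\cdot(\bar w-\delta).
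\]
Thus the solution of $\mathrm{CP}(\delta)$ minimizes $\bar D+\lambda_\delta\cdot\bar w$. Up to a constant, this is a sum of one term for each $q$ and one for each $h$, in separate variables, so the solution minimizes every term. Consequently, any action with distortion $D$ and nominal increments $w$ in state $\omega$ satisfies
\begin{equation}\label{eq:lag}
D+\lambda_\delta\cdot w\ge D_\delta(\omega)+\lambda_\delta\cdot w_\delta(\omega).
\end{equation}

Now fix a policy and let $\Delta_k=(X_{k+1}-X_k,\,E_k-E_{k+1})$. In each component, $\Delta_k$ is at least the nominal increment of the action $(\hat D_k,E_{\mathrm s,k},E_{\mathrm t,k})$. This is immediate from the buffer equations, using $f^{(q)}(D_{\max},\cdot)=0$ when the packet is lost. Hence, for all small $\delta$,
\begin{equation}\label{eq:lag2}
\hat D_k+\lambda_\delta\cdot\Delta_k\ge D_\delta(\omega_k)+\lambda_\delta\cdot w_\delta(\omega_k).
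\end{equation}
Let $G_k\ge0$ be the difference of the two sides at $\delta=0$. Since $\av{\Delta_k}=0$ and $\av{w_0(\omega_k)}=0$, we get $\bar D^\pi-\bar D^*=\av{G_k}\ge0$. \hfill$\blacksquare$

\subsection*{Proof of Proposition 2}

Fix a buffer $i$ and put $\rho_k=Z_{k+1}-Z_k-w_0^i(\omega_k)$. For small real $x$, the inverse function theorem gives a $\delta$ with $|\delta|\lesssim|x|$ such that $\lambda_\delta-\lambda_0$ is $x$ times the $i$th unit vector. By \eqref{eq:lag} with multiplier $\lambda_0$, and by (R),
\[
D_\delta+\lambda_\delta\cdot w_\delta=(D_\delta+\lambda_0\cdot w_\delta)+xw^i_\delta\ge D_0+\lambda_0\cdot w_0+xw_0^i-Cx^2 .
\]
So \eqref{eq:lag2} yields $G_k\ge-x\rho_k-Cx^2$. Taking $x=\pm t$ gives $G_k\ge t|\rho_k|-Ct^2$ for small $t>0$.

Next apply \eqref{eq:poisson} with $v=w^i$ and $\delta_k\equiv0$. Then $Y_k=Z_k+U_k$ satisfies $Y_{k+1}=Y_k+\rho_k+M_k^0$, and $|Y_k|\le L$ for large $L$. Since $Y_k+\rho_k$ is $\mathcal F_k$-measurable, \eqref{eq:shift} and \eqref{eq:var} give
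\[
0=\av{Y_{k+1}^2-Y_k^2}=\av{2Y_k\rho_k+\rho_k^2}+\sigma_i^2\ge\sigma_i^2-2L\av{|\rho_k|}.
\]
Therefore $\bar D^\pi-\bar D^*\ge t\sigma_i^2/(2L)-Ct^2$. The choice $t=\sigma_i^2/(4CL)$ gives the lower bound $\sigma_i^4/(16CL^2)$. Averaging the bounds for the two buffers completes the proof. \hfill$\blacksquare$

\subsection*{Proof of Proposition 3}

This proof does not use Propositions 1 and 2. We take $\beta_1,\beta_2\ge1$ and let $A$ and $B$ be large, so that $\epsilon=\epsilon_\rd+\epsilon_\re$ is small.

{\it The corrected level.} Fix a buffer $i$. Let $R_k=Z_{k+1}-Z_k-w^i_{\delta_k}(\omega_k)$ be the deviation from the nominal step. By \eqref{eq:poisson} with $v=w^i$, the corrected level $Y_k=Z_k+U_k$ satisfies
\begin{equation}\label{eq:Y}
Y_{k+1}=Y_k+M_k+(\delta_k^i+R_k+J_k).
\end{equation}
By \eqref{eq:energy}, (R), and (S), there is a constant $K$, common to both buffers, with the following properties. It exceeds the harvest, the nominal values of $f$ and $g$, and the nominal energy consumption in every state. It satisfies $E_{\mathrm s,\delta}^{(q)}\le(1-\alpha_\delta)K$ and $E_{\mathrm t,\delta}^{(h)}\le\alpha_\delta K$, so the policy spends its nominal energies whenever $E_k\ge K$. Finally, $Z_{k+1}$, $Y_k$, $Y_k+M_k$, and $Y_{k+1}$ all lie within $K$ of $Z_k$. We assume $A,B>2K$ and define
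\[
N_k^i=\I\{|Z_k^i|>L_i/2-K\},\qquad p_i=\av{N_k^i},\qquad p=p_\rd+p_\re,\qquad s=\av{|\delta_{k+1}-\delta_k|}.
\]
The buffer equations give two facts.
\begin{itemize}
\item[(a)] $R_k$ is bounded. If $N_k^\rd=N_k^\re=0$, then $R_k=0$ and no packet is lost.
\item[(b)] $R_kZ_k\le0$, except possibly when $i=\rd$ and $N_k^\re=1$.
\end{itemize}
For (b), note that truncation at an end of a buffer moves that buffer towards its center. The same is true of the battery when spending is cut because $E_k<K$. The only other deviation is the effect of such a cut on the memory.

{\it The identity.} For a twice continuously differentiable $V$, let $\Gamma(V)=\av{V(Y_k+M_k)-V(Y_k)}$. This is linear in $V$. Since $\av{V(Y_{k+1})}=\av{V(Y_k)}$, equation \eqref{eq:Y} and the mean value theorem give
\begin{equation}\label{eq:id}
\Gamma(V)+\av{V'(\xi_k)(\delta_k^i+R_k+J_k)}=0,\qquad\text{where }|\xi_k-Z_k|\le K.
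\end{equation}

\begin{lem}\label{lem}
If $V''>0$ and $\ln V''$ is $1$-Lipschitz, then $\Gamma(V)\asymp\av{V''(Z_k)}$, with constants independent of $V$.
\end{lem}

\begin{proof}
Over a bounded distance, $V''$ changes by a bounded factor. Taylor's formula and $\E[M_k|\mathcal F_k]=0$ therefore give $\Gamma(V)\asymp\av{V''(Z_k)M_k^2}$. The upper bound follows because $M_k$ is bounded.

By (V) and \eqref{eq:var}, $M_k^0$ is nonzero on some transition of positive probability. Since $|M_k-M_k^0|\lesssim\epsilon$, we have $|M_k|\ge c$ on that transition. Let $T$ be the number of states. By irreducibility, the transition occurs within $T$ steps with probability at least $c$, from any state. Thus $\E[\sum_{l=0}^{T-1}M_{k+l}^2|\mathcal F_k]\ge c$, and \eqref{eq:shift} gives
\[
T\av{V''(Z_k)M_k^2}=\sum_{l=0}^{T-1}\av{V''(Z_{k+l})M_{k+l}^2}
\gtrsim\Big\langle V''(Z_k)\sum_{l=0}^{T-1}M_{k+l}^2\Big\rangle\gtrsim\av{V''(Z_k)}.\qedhere
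\]
\end{proof}

{\it Step 1: the center.} Take $V''(z)=e^{-|z|}$ and $V'(0)=0$, so that $|V'|\le1$. By Lemma~\ref{lem}, \eqref{eq:id}, (a), and the trivial bound $s\le2\epsilon$,
\[
\av{e^{-|Z_k|}}\lesssim\epsilon+p+s\lesssim\epsilon+p .
\]
The drift $\delta_k^i$ can change in the next slot only if $|Z_k|\le K$, and it then changes by $2\epsilon_i$. Summing over the two buffers gives
\begin{equation}\label{eq:s}
s\lesssim\epsilon^2+\epsilon p .
\end{equation}

{\it Step 2: the ends.} Put $\theta=4L^{-1}\ln L\le1$ and $a=L/2+K$, and take
\[
V(z)=\theta^{-1}e^{\theta(z-a)}-e^{z-a}.
\]
Then $0\le V'(z)\le1$ for $z\le a$, a range that contains every $\xi_k$. If $Z_k\le0$, then $V'(\xi_k)\le e^{-\theta L/2}=L^{-2}$. If $Z_k>0$, then $\delta_k^i=-\epsilon_i$, and $R_k\le0$ apart from the exception in (b). In both cases,
\[
V'(\xi_k)(\delta_k^i+R_k+J_k)\le-\epsilon_iV'(\xi_k)+C\big(L^{-2}+|J_k|+\I\{i=\rd\}N_k^\re\big).
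\]
Moreover, $V'(\xi_k)\ge e^{-K}e^{\theta(Z_k-a)}-e^{K}e^{Z_k-a}$. Let $\Phi=\av{e^{\theta(Z_k-a)}}$ and $\Psi=\av{e^{Z_k-a}}$. Lemma~\ref{lem}, applied to each of the two exponentials in $V$, gives $\Gamma(V)\le C\theta\Phi-c\Psi$. Inserting these bounds in \eqref{eq:id}, we obtain
\[
(c\epsilon_i-C\theta)\,\Phi+(c-C\epsilon_i)\,\Psi\lesssim L^{-2}+s+\I\{i=\rd\}\,p_\re .
\]
The ratio $\epsilon_i/\theta$ is $\beta_1/4$ or $\beta_2/4$, so the first coefficient is nonnegative once $\beta_0$ is large enough. The second is at least $c/2$ because $\epsilon$ is small. This bounds $\Psi$, and hence also $\av{\I\{Z_k>L/2-K\}}\le e^{2K}\Psi$.

The same argument applied to $-Z_k$ covers the other end of the buffer. We conclude that $p_\re\lesssim B^{-2}+s$ and $p_\rd\lesssim A^{-2}+s+p_\re$, so
\begin{equation}\label{eq:p}
p\lesssim\epsilon^2+s .
\end{equation}
For small $\epsilon$, \eqref{eq:s} and \eqref{eq:p} together give $p+s\lesssim\epsilon^2$.

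{\it Step 3: the distortion.} Averaging \eqref{eq:Y} for both buffers gives $|\av{\delta_k}|\lesssim p+s\lesssim\epsilon^2$. By (a), lost packets change the average distortion by at most $D_{\max}\,p$. Averaging \eqref{eq:poisson} with $v=D$ and expanding $\DT$ at $0$, we find
\[
\bar D^{\po}=\av{\DT(\delta_k)}+O(p+s)
=\bar D^*+\nabla\DT(0)\cdot\av{\delta_k}+O(\epsilon^2)
=\bar D^*+O(\epsilon^2).
\]
Since $\epsilon^2\le2(\epsilon_\rd^2+\epsilon_\re^2)$, this is the asserted bound. \hfill$\blacksquare$

\end{document}
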